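# Value of Memory in Optimal Stopping: How much must a Bayesian remember?

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A decision-maker who learns must carry something from one observation to the next. She can carry *nothing* and act on her prior, keep a *rough summary* such as the best value so far, or maintain a *full posterior*. How much reward does each additional bit buy?

The *Mixture of Worlds* model of AmaniHamedani, Aouad, Işık and Saberi [2] makes this question precise. In it, $n$ values are drawn i.i.d. from one of $k$ known distributions, and one value must be selected online. Those authors show that a fixed threshold can earn almost nothing, and that a variant of the secretary rule earns slightly more than $1/e$ of the expected maximum. For values in $[u,U]$, they approximate the Bayes-optimal policy by a dynamic program with $O\big((\frac{Cn^2}{\varepsilon}\log\frac{nUk}{\varepsilon u})^k\big)$ states. These three policies differ enormously in what they remember.

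We ask what fraction of the Bayes-optimal reward can be guaranteed with $S$ memory states, and find three regimes.

| Memory states | Best guarantee | Range |
|---|---|---|
| $S\le k$ | $\Theta(S/k)$ | $n\ge k^2$ |
| $\omega(k)\le S\le n^{o(k)}$ | $1/e+o(1)$ | $n,k\to\infty$ |
| $S\ge n^{(k-1)/2}$ | $1-\Theta_k\big(n/S^{2/(k-1)}\big)$ | $n\ge32$ |

The middle regime is a long plateau. In the worst case, $o(k\log n)$ bits are worth no more than the roughly $\log k$ bits that run the secretary rule. The last regime gives the exact order of the memory needed for small loss $\varepsilon$, namely $\Theta_k\big((n/\varepsilon)^{(k-1)/2}\big)$ states.

## 2. THE MODEL: MIXTURE OF WORLDS WITH BOUNDED MEMORY

Let $k\ge2$. An instance consists of a prior $\pi$ over at most $k$ distributions $\mathcal P_h$ on $[0,\infty)$ with finite means, called *worlds*. A hidden world $I\sim\pi$ generates $X_1,\dots,X_n$ i.i.d. from $\mathcal P_I$. A policy accepts at most one value, at the moment it arrives. Let $\mathbf{OPT}$ be the expected reward of the Bayes-optimal policy.

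An *$S$-state policy* keeps a state $M_t\in[S]$, starting from a fixed $M_0$. At time $t$ it uses $M_{t-1}$, $X_t$ and fresh coins either to stop or to choose $M_t$. Its rule is measurable and may depend arbitrarily on $t$, $n$ and the instance. Thus only memory of past observations is charged. We study

$$\mathsf R(n,k,S)=\inf_{\text{instances with }\mathbf{OPT}>0}\ \ \sup_{S\text{-state }\mathbf{ALG}}\ \frac{\mathbb E[\mathbf{ALG}]}{\mathbf{OPT}}.$$

**Related Work:** With unlimited memory, the best ratio against the expected maximum is $1/e+k^{-2/3+o(1)}$ [9]. AmaniHamedani et al. [1] approximate $\mathbf{OPT}$ in time polynomial in $k$, using the whole history. They also show that policies ignoring the history can lose an unbounded factor. Correa et al. [7] introduce streaming prophet inequalities in a model with samples and no prior, and ask whether streaming costs anything there.

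Hypothesis testing with finite memory goes back at least to Hellman and Cover [10]. Closest to our lower bounds is the *coin problem* [4, 5], where detecting a bias of order $n^{-1/2}$ takes $\Omega(\log n)$ bits. Theorem 3 adapts the information measure of Braverman, Garg and Woodruff [4], who also treat many coins. Theorem 2 determines the number of states, rather than bits, up to a constant factor, and uses a different method.

### 2.1 Few States: Value of the Prior

A one-state policy relies on the prior alone. When the worlds have very different scales, each state can serve only about one of them at a time.

**PROPOSITION 1.** *If $n\ge k^2$ and $S\le k$, then $\mathsf R(n,k,S)=\Theta(S/k)$, with absolute constants.*

### 2.2 Linearly Many States: Value of the Running Maximum

The secretary rule stores one real number. Rounding that number to a few quantiles of each world loses little.

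**PROPOSITION 2.** *Let $0<\delta<1/2$ and $n\ge1/\delta$. Every instance has a policy with $k\lceil\frac e\delta\ln\frac1\delta\rceil+1$ states that earns at least $(\frac1e-3\delta)\,\mathbb E_h[\max_tX_t]$ in every world $h$.*

## 3. MANY STATES: VALUE OF THE POSTERIOR

We first lower the exponent of $n$ in the state count of [2] from $2k$ to $(k-1)/2$, and remove the dependence on the range of the values.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. For every instance, every policy and every $\varepsilon\in(0,1)$, some policy with at most $(Cn/\varepsilon)^{(k-1)/2}$ states earns at least $1-\varepsilon$ times as much in every world.*

The state is a vector of promised rewards, one per world, as in policy graphs for partially observed decision processes [11]. Feasible promises form a convex set, which we replace by a polytope with few vertices [12]. The theorem bounds the size of the policy and makes no claim about the time needed to find it.

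This bound is tight in both $n$ and $\varepsilon$.

**THEOREM 2.** *For every $k\ge2$ there is $c_k>0$ such that, for all $n\ge32$ and $S\ge1$,*

$$\mathsf R(n,k,S)\le1-c_k\min\{1,\ nS^{-2/(k-1)}\}.$$

In the hard instance, the log-likelihood ratios perform a $(k-1)$-dimensional random walk. Rounding a well-spread point to one of $S$ states has squared error of order at least $S^{-2/(k-1)}$, and these errors add up over time. However, a policy might steer its beliefs into small clusters and round finely inside them. A Calderón–Zygmund inequality for the heat equation rules this out at all scales at once.

Finally, $n^{\Omega(k)}$ states are needed for *any* constant improvement on the secretary rule.

**THEOREM 3.** *For every $\delta>0$ there is $c>0$ such that, for all $n,k\ge1/c$ and $S\le n^{ck}$,*

$$\mathsf R(n,k,S)\le\frac1e+\delta.$$

*This holds even on instances with $\mathbf{OPT}\ge(1-\delta)\,\mathbb E[\max_tX_t]$.*

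Here each candidate points to one of $\Omega(k)$ weak signals. The past of that signal reveals whether the candidate is the best possible. A Bayesian has tracked every signal, whereas a small policy can track only a small fraction. All proofs are in the appendices.

### 3.1 Future Work

For large $k$ and $S=n^{\alpha k}$, the guarantee rises from about $1/e$ to about $1$ as $\alpha$ goes from near $0$ to $1/2$. The shape of this rise remains open. Our hard instances also place information in the low-order digits of the values. Structured families, such as those with monotone likelihood ratios, may need less memory.

## APPENDIX A. PROOFS OF THE PROPOSITIONS

**Proof of Proposition 2.** Pair each value with a fresh uniform tie-breaker and order the pairs lexicographically, so that every quantile is attained. Let $s=\lceil n/e\rceil$. The secretary rule accepts the first pair that beats the first $s$ pairs. It selects the maximum with probability at least $\frac sn\ln\frac ns\ge\frac1e-\frac1n$, independently of the maximum's value.

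For each world, place cuts at the quantiles $u_i=e^{-i\delta/n}$ for $1\le i\le J=\lceil\frac e\delta\ln\frac1\delta\rceil$. Our policy stores the highest of all these cuts exceeded during the first $s$ arrivals, or "none". It then accepts the first pair above the stored cut.

Fix a world $h$. Let $u$ be the quantile of the best of the first $s$ pairs, and let $u'\le u$ be that of the stored cut. The event $u\le u_J$ has probability $u_J^s\le\delta$ and is independent of later arrivals. It therefore contributes at most $\delta\,\mathbb E_h[\max_tX_t]$ to the secretary rule's reward.

Outside this event, $u'\ge e^{-\delta/n}u$. Our policy then reaches each later step with at least $e^{-\delta}$ times the secretary rule's probability, and accepts there whatever that rule accepts. Its ratio is at least $e^{-\delta}(\frac1e-2\delta)\ge\frac1e-3\delta$. ∎

**Proof of Proposition 1.** Rank the worlds by $\pi_h\mathbb E_h[\max_tX_t]$. If $S\ge64$, apply Proposition 2 with $\delta=1/10$ to the best $\lfloor S/64\rfloor$ worlds. Otherwise use the optimal policy for the best world. It needs one state and does at least as well there as the secretary rule. Either choice earns $\Omega(S/k)\,\mathbb E[\max_tX_t]$.

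For the converse, let world $j\in[k]$ have prior $\kappa k^{-j}$, where $\kappa$ is a normalizing constant. It produces $k^j$ with probability $1/n$, and otherwise $k^i$ with $i$ uniform in $\{0,\dots,j-1\}$. The secretary rule gives $\mathbf{OPT}\ge\kappa k(1-1/e)/e$. If $w_j$ is the probability that a policy accepts $k^j$ in world $j$, its reward is at most $\kappa(1+\sum_jw_j)$.

Let $a_{t,m}(i)$ be the probability of accepting $k^i$ at time $t$ in state $m$, and put $b_{t,m}(j)=\sum_{i<j}a_{t,m}(i)$. In world $j$, a step with $b_{t,m}(j)\ge1$ ends the game with probability at least $1/(2k)$. There are at most $2k$ such steps in expectation, so they contribute at most $2k/n$ to $w_j$.

For the other steps, note that $\sum_ja_{t,m}(j)\mathbf 1\{b_{t,m}(j)<1\}\le2$ for each of the $nS$ pairs $(t,m)$. Hence $\sum_jw_j\le2k^2/n+2S$, and the reward is at most $5\kappa S$. ∎

## APPENDIX B. PROOF OF THEOREM 1

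**FACT 1** [12]. *If $K\subset\mathbb R^d$ is a convex body with centroid $0$ and $0<\delta<1/2$, there is a polytope $P$ with at most $e^{O(d)}\delta^{-(d-1)/2}$ vertices such that $(1-\delta)K\subseteq P\subseteq K$.*

Let $K_t\subset[0,\infty)^k$ be the set of reward vectors, indexed by worlds, of randomized policies that see only arrivals $t+1,\dots,n$. This set is bounded and convex, and $K_n=\{0\}$.

Put $\delta=\varepsilon/(2n)$. Apply Fact 1 to the closure of $K_t$, within its affine hull and about its centroid $z_t$. Shrink the resulting polytope towards $z_t$ by a further factor $1-\delta$. Its vertex set $A_t$ now lies in the relative interior of that closure, and hence in $K_t$. Moreover $|A_t|\le(Cn/\varepsilon)^{(k-1)/2}$.

For every $\alpha\in K_t$, the point $z_t+(1-\delta)^2(\alpha-z_t)$ lies in the convex hull of $A_t$. Since $z_t\ge0$, we can *round* $\alpha$ to a random element of $A_t$ whose mean is at least $(1-\delta)^2\alpha$ in every coordinate. A fixed triangulation makes this rounding measurable.

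Replace $A_0$ by the single reward vector of the given policy. The states at time $t$ are the elements $a\in A_t$, and for each we fix a policy attaining it. On seeing $X_{t+1}=x$, that policy stops with some probability $s(x)$. Otherwise it continues with a reward vector $\alpha(x)\in K_{t+1}$. Thus

$$a_h=\int\big[s(x)\,x+(1-s(x))\,\alpha_h(x)\big]\,d\mathcal P_h(x).$$

In state $a$, our policy also stops with probability $s(x)$, and otherwise moves to the rounding of $\alpha(x)$. By backward induction, its reward vector from $a\in A_t$ is at least $(1-\delta)^{2(n-t)}a$. Finally, $(1-\delta)^{2n}\ge1-\varepsilon$. ∎

## APPENDIX C. PROOF OF THEOREM 2

### C.1 Tags and chains

In hard instances we may let each value $x$ carry a visible *tag* $z$ in a Euclidean space. Indeed, take a Borel injection $\iota$ into $[0,1)$ and replace $(x,z)$ by the number $\zeta\lfloor x/\zeta\rfloor+\zeta\,\iota(x,z)$. This map has a Borel inverse on its image, so policies correspond with the same number of states. Rewards change by at most $\zeta$, which is arbitrarily small.

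Let $Z_1,Z_2,\ldots$ be i.i.d. vectors in $\mathbb R^d$, with law $N(0,I_d)$ under $\mathbb P_0$ and $N(\mu e_j,I_d)$ under $\mathbb P_j$, for $j\in[d]$. An *$S$-state chain* starts from a fixed $M_0$ and computes $M_t\in[S]$ from $t$, $M_{t-1}$, $Z_t$ and fresh coins. The likelihood ratios of the history and of the state are

$$\Lambda_t^j=\exp\Big(\mu\sum_{s\le t}Z_s^j-\frac{t\mu^2}2\Big),\qquad L_t^j=\mathbb E_0[\Lambda_t^j\mid M_t].$$

In this appendix, $c$ and $C$ denote varying positive constants that depend only on $d$.

### C.2 The information lost by a chain

Let $\varphi_s$ be the density of $N(0,sI_d)$ for $s>0$, and zero for $s\le0$. For a signed measure $\sigma$ on $\mathbb R\times\mathbb R^d$ with total variation $\|\sigma\|$, put

$$W\sigma(s,x)=\int\varphi_{s-s'}(x-y)\,d\sigma(s',y).$$

**FACT 2** (parabolic Calderón–Zygmund inequality [8], [13, Ch. I, §5]). *If $\sigma$ has a smooth, compactly supported density, then for all $i,j$ and $\lambda>0$,*

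$$\operatorname{vol}\{(s,x):|\partial_{x_i}\partial_{x_j}W\sigma(s,x)|>\lambda\}\le C\|\sigma\|/\lambda.$$

The same bound holds for compactly supported finite measures carried by finitely many time slices. Indeed, $W\sigma$ is smooth off those slices. After mollifying $\sigma$, its derivatives converge pointwise there, and Fatou's lemma applies.

**LEMMA 1.** *Let $n\ge32$, $\mu=n^{-1/2}$ and $n/4\le T\le n$. Every $S$-state chain satisfies*

$$\eta_T:=\sum_{j=1}^d\mathbb E_0\Big[\frac1{1+\Lambda_T^j}-\frac1{1+L_T^j}\Big]\ge c\min\{1,\ nS^{-2/d}\}.$$

**Proof.** We work under $\mathbb P_0$ and write $\eta=\eta_T$. We may assume that $\eta$ is below a small constant depending on $d$.

*Step 1: the rounding errors add up to $O(\eta)$.* Define the vector $\tilde L_t$ by $\tilde L_t^j=L_{t-1}^j\Lambda_t^j/\Lambda_{t-1}^j$. It is the conditional mean of $\Lambda_t$ given $M_{t-1}$, $Z_t$ and the coins at time $t$. Therefore $\Delta_t=\tilde L_t-L_t$ satisfies $\mathbb E[\Delta_t\mid M_t]=0$. Define finite measures on $(0,\infty)^d$ by

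$$\nu_t^{ij}(B)=\mathbb E\int_0^1(1-\theta)\,\Delta_t^i\Delta_t^j\,\mathbf 1_B(L_t+\theta\Delta_t)\,d\theta,\qquad\nu_t=\sum_j\nu_t^{jj}.$$

Then $|\nu_t^{ij}|\le\nu_t$. For smooth $F$ with bounded second derivatives, Taylor's formula gives

$$\mathbb E[F(\tilde L_t)-F(L_t)]=\sum_{i,j}\int\partial_{ij}F\,d\nu_t^{ij}.\tag{1}$$

Let $R_t=\Lambda_T^1/\Lambda_t^1$ and $\Phi_t(u)=\sum_j\mathbb E[1/(1+u_jR_t)]$. Since $\mathbb E\Phi_{t-1}(L_{t-1})=\mathbb E\Phi_t(\tilde L_t)$, telescoping gives

$$\eta=\sum_{t=1}^T\mathbb E[\Phi_t(\tilde L_t)-\Phi_t(L_t)].$$

The Hessian of $\Phi_t$ is bounded and diagonal. Its entries are $\mathbb E[2R_t^2/(1+u_jR_t)^3]\ge c(1+|u|)^{-3}$, because $R_t$ is lognormal with mean $1$ and log-variance at most $1$. So (1) yields

$$\sum_{t=1}^T\int(1+|u|)^{-3}\,d\nu_t(u)\le C\eta.\tag{2}$$

*Step 2: beliefs stay spread out.* Put $y_t(u)=(\ln u_j+\frac t{2n})_{j\le d}$, $Y_t=y_t(L_t)$ and $\tilde Y_t=y_t(\tilde L_t)$. Then $Y_0=0$ and $\tilde Y_t=Y_{t-1}+\mu Z_t$.

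Let $Q=[0,1]^d$. For $x\in Q$ and $s\in(\frac18,\frac14)$ with $ns\notin\mathbb Z$, define

$$f(s,x)=\mathbb E\,\varphi_{s-t/n}(x-Y_t),\qquad t=\lfloor ns\rfloor.$$

Write $F_r(u)=\varphi_{s-r/n}(x-y_r(u))$. Gaussian convolution gives $\mathbb EF_r(\tilde L_r)=\mathbb EF_{r-1}(L_{r-1})$. Telescoping and (1) now give

$$\varphi_s(x)-f(s,x)=\sum_{1\le r<ns}\ \sum_{i,j}\int\frac{\big(\partial_{ij}\varphi_{s-r/n}+\mathbf 1_{i=j}\,\partial_i\varphi_{s-r/n}\big)(x-y_r(u))}{u_iu_j}\,d\nu_r^{ij}(u).\tag{3}$$

Split these integrals according to $D(u)=\max_j|\ln u_j|$.

Suppose first that $D(u)>3$. Then $|x-y_r(u)|\ge D(u)-1$, and $(1+|u|)^3/(u_iu_j)\le Ce^{5D(u)}$. For $0<v\le1$ and $|z|\ge1$, the first and second derivatives of $\varphi_v$ at $z$ have size at most $Ce^{-|z|^2/4}$. The integrand therefore has size at most $C(1+|u|)^{-3}$. By (2), this region contributes at most $C\eta$ in absolute value.

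On $\{D\le3\}$, push the measure $d\nu_r^{ij}/(u_iu_j)$ forward by $u\mapsto(r/n,y_r(u))$, and sum over $r\le T$. Call the result $\sigma^{ij}$. By (2), $\|\sigma^{ij}\|\le C\eta$. The contribution of this region to (3) is

$$\sum_{i,j}\partial_{ij}W\sigma^{ij}+\sum_i\partial_iW\sigma^{ii}.$$

Fact 2 controls the first sum. The second has $L^1$ norm at most $C\eta$ on $(0,1)\times\mathbb R^d$, since $\int_0^1\|\partial_i\varphi_v\|_1\,dv<\infty$.

On $(\frac18,\frac14)\times Q$ we have $\varphi_s(x)\ge2c_0$ for some $c_0=c_0(d)>0$. As $\eta$ is small, Fact 2 and Markov's inequality give

$$\operatorname{vol}\{(s,x)\in(\tfrac18,\tfrac14)\times Q:\ f(s,x)<c_0\}\le C\eta.\tag{4}$$

Let $f_t(x)=\mathbb E\varphi_{1/n}(x-Y_{t-1})$ be the density of $\tilde Y_t$. For $t-\frac12\le ns<t$ we have $f(s,x)\le2^{d/2}f_t(x)$. There are at least $n/16$ integers $t\in[n/8+1,n/4]$. By (4) and the smallness of $\eta$, at least $n/32$ of them are *good*, meaning that $f_t\ge2^{-d/2}c_0$ on at least half of $Q$.

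*Step 3: rounding a spread-out belief is costly.* Fix a good $t$. The vector $Y_t$ takes at most $S$ values. Cubes of side $b=(4S)^{-1/d}$ centered at them cover volume at most $1/4$. So with probability at least $c$, the point $\tilde Y_t$ lies in $Q$ and outside all these cubes. On that event, $\tilde L_t\in[e^{-1},e]^d$ and $|\Delta_t|\ge b/8$. Substituting $v=(1-\theta)|\Delta_t|$ in the definition of $\nu_t$ gives

$$\int(1+|u|)^{-3}d\nu_t=\mathbb E\int_0^{|\Delta_t|}v\,\Big(1+\Big|\tilde L_t-v\frac{\Delta_t}{|\Delta_t|}\Big|\Big)^{-3}dv\ge cb^2.$$

Summing over good $t$ and using (2) gives $\eta\ge cnS^{-2/d}$. ∎

### C.3 From lost information to lost reward

Let $d=k-1$ and $\mu=n^{-1/2}$. World $0$ has prior $1/2$, and each world $j\in[d]$ has prior $1/(2d)$. Every arrival is of one of three visible kinds.

- With probability $1/n$ it is a *prize*, worth $1$ in world $0$ and $0$ elsewhere.
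- With probability $1/(4n)$ it is an *offer*, with value uniform on $[0,1]$. Its label is $j$ in world $j$, and is independently uniform on $[d]$ in world $0$.
- Otherwise it is a *signal*, worth $0$. Its tag is a Gaussian vector drawn as under $\mathbb P_h$ in world $h$.

Fix an $S$-state policy. We may assume that it never accepts a signal, since continuing in any state is at least as good. While only signals arrive, its memory is an $S$-state chain. We compare it with the Bayes-optimal policy, which waits for the first non-signal and acts optimally from there.

For $n/4\le t\le n/2-1$, let $E_{t,j}$ be the event that the first $t$ arrivals are signals and the next is an offer labeled $j$. Its probability is $(1-\frac5{4n})^t/(4nd)\ge c/n$. Given $E_{t,j}$, the world is uniform on $\{0,j\}$. Given also the signals, world $0$ has posterior $p=1/(1+\Lambda_t^j)$.

Let $V(p)\in[0,1]$ be the optimal reward after rejecting this offer. It is a supremum of affine functions of $p$, one for each continuation that accepts every $1$ and rejects every $0$. At least $n/2$ arrivals remain. In world $0$, such a continuation earns at least the probability that the next non-signal exists and is a prize, which is at least $\frac45(1-e^{-5/8})>0.37$. In world $j$, it earns at most the probability of another offer, which is at most $1/4$. Every slope thus exceeds $1/10$, and so

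$$|V(p)-V(p')|\ge|p-p'|/10.$$

For $U$ uniform on $[0,1]$ and $v\in[0,1]$, we have $\mathbb E\max\{U,v\}=(1+v^2)/2$. Conditionally on $E_{t,j}$, the Bayes-optimal policy earns $\mathbb E\max\{U,V(p)\}$. The $S$-state policy earns at most $\mathbb E\max\{U,\mathbb E[V(p)\mid M_t]\}$. The difference is at least

$$\frac12\,\mathbb E\operatorname{Var}(V(p)\mid M_t)\ \ge\ \frac1{200}\,\mathbb E\operatorname{Var}(p\mid M_t)\ =\ \frac1{400}\,\mathbb E_0\Big[\frac1{1+\Lambda_t^j}-\frac1{1+L_t^j}\Big].$$

The equality holds because the conditional law has density $(1+\Lambda_t^j)/2$ with respect to $\mathbb P_0$, and $\mathbb E[p\mid M_t]=1/(1+L_t^j)$.

The events $E_{t,j}$ are disjoint. Outside them, the Bayes-optimal policy also does at least as well in conditional expectation. Summing over $t$ and $j$ and applying Lemma 1 gives

$$\mathbf{OPT}-\mathbb E[\mathbf{ALG}]\ge\frac cn\sum_{n/4\le t\le n/2-1}\eta_t\ge c\min\{1,nS^{-2/d}\}.$$

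Since $\mathbf{OPT}\le1$, Theorem 2 follows. ∎

## APPENDIX D. PROOF OF THEOREM 3

### D.1 A small chain forgets most coordinates

We use the notation of Appendix C.1. The following lemma is a Gaussian counterpart of the many-coin bounds in [4].

**LEMMA 2.** *Let $n\ge2$, $\mu^2=A/n$ with $A\le\sqrt n$, and $T\le n$. For an $S$-state chain, let $D_g$ be the divergence $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_g)$ between the two laws of $M_T$. Then, with an absolute implied constant,*

$$\frac1d\sum_{g=1}^dD_g\le\frac{64A\ln S}{d\ln n}+O(A^{3/2}n^{-1/4}).$$

**Proof.** Extend $Z_t$ to all integers $t$, and freeze the chain before time $0$ and after time $T$. Work under $\mathbb P_0$, and put $u_{r,t}=\mathbb E[Z_r\mid M_{r-1},M_t]$ for $r\le t$. A law with mean $u$ has divergence at least $|u|^2/2$ from $N(0,I_d)$. Together with data processing, this gives

$$\tfrac12\mathbb E|u_{r,t}|^2\le I(Z_r;M_t\mid M_{r-1})\le I(M_r;M_t)-I(M_{r-1};M_t).$$

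Hence $\sum_{r\le t}\mathbb E|u_{r,t}|^2\le2\ln S$.

Let $w_{s,t}=\mathbb E[Z_{s+1}+\dots+Z_t\mid M_s,M_t]$. By the Markov property, $w_{s,t}=\sum_{r=s+1}^t\mathbb E[u_{r,t}\mid M_s,M_t]$. In $L^2$ norm, therefore, $\|w_{s,t}\|\le\sum_{r=s+1}^t\|u_{r,t}\|$. Hardy's inequality, $\sum_\ell(\frac1\ell\sum_{i\le\ell}a_i)^2\le4\sum_ia_i^2$, now yields

$$\sum_{\ell\ge1}\frac{\mathbb E|w_{t-\ell,t}|^2}{\ell^2}\le8\ln S.$$

Sum this over $1\le t\le2n$, keep the terms with $\ell\le\sqrt n$, and group $t$ by its residue modulo $\ell$. Since $\sum_{\ell\le\sqrt n}1/\ell\ge\frac12\ln n$, some length $\ell\le\sqrt n$ and some residue give consecutive blocks $(s,t]$ of length $\ell$ that cover $(0,T]$ and satisfy

$$\sum_{\text{blocks}}\mathbb E|w_{s,t}|^2\le\frac{32n\ln S}{\ln n}.\tag{5}$$

There are at most $3n/\ell$ blocks.

Fix a block and a coordinate $g$. Let $\sigma^2=\ell\mu^2\le1$, let $G=\mu\sum_{r=s+1}^tZ_r^g$, and let $\Lambda=e^{G-\sigma^2/2}$. The transition from $M_s$ to $M_t$ has likelihood ratio $R=\mathbb E[\Lambda\mid M_s,M_t]$. Its conditional divergence is

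$$\mathbb E[R-1-\ln R]\le\mathbb E\frac{(R-1)^2}R\le\mathbb E(R-1)^2+\mathbb E\frac{(1-R)_+^3}R.$$

The last function is convex, so Jensen's inequality bounds its mean by $\mathbb E[(1-\Lambda)_+^3/\Lambda]=O(\sigma^3)$. Also $\mathbb E(\Lambda-1-G)^2=e^{\sigma^2}-1-\sigma^2\le\sigma^4$, which implies

$$\mathbb E(R-1)^2\le2\mu^2\,\mathbb E(w_{s,t}^g)^2+2\sigma^4.$$

By the chain rule and data processing,

$$D_g\le2\mu^2\sum_{\text{blocks}}\mathbb E(w_{s,t}^g)^2+O(n\sigma^3/\ell).$$

Averaging over $g$ and applying (5) proves the lemma. ∎

### D.2 Nested levels

Fix a small $\lambda>0$. Put $m=\lceil\lambda^{-3}\rceil$ and $q=1-\lambda/n$, with $n\ge1/\lambda$. For $j\in[m]$, let $\mathcal Q_j$ be the law of a *level* $Y\in\{0,\dots,j\}$ with $\Pr(Y\le i)=q^{j-i}$. Under $\mathcal Q_j$, an arrival of level $j$ is *top*, and accepting one is a *win*.

Nested worlds of this kind appear in [2, 3], and these geometric laws in [9]. We include a short proof of the bound we need, using the duality argument of [6].

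**LEMMA 3.** *Every randomized policy that sees only levels has $\sum_j\Pr_{\mathcal Q_j}(\mathrm{win})\le m\lambda\,(1/e+O(\lambda))$.*

**Proof.** Let $a(t,i)$ be the probability of winning at time $t$ under $\mathcal Q_i$. Under $\mathcal Q_j$ with $j\ge i$, the policy stops at time $s$ on level $i$, having seen nothing higher, with probability $q^{s(j-i)}a(s,i)$. These events are disjoint, so

$$\frac{a(t,j)}{1-q}+\sum_{s<t}\sum_{i\le j}q^{s(j-i)}a(s,i)\le1.\tag{6}$$

Put $r=\lceil\lambda^{-2}\rceil$, $\theta=1-e^{-\lambda r/e}$ and $\bar s=\max\{s,n/e\}$, and define

$$x_t=\frac1{m(1-q)}\sum_{i\le m-r}a(t,i).$$

We have $(1-q)\sum_{l=0}^{r-1}q^{sl}\ge(1-q)\frac{1-q^{\bar sr}}{1-q^{\bar s}}\ge\theta/\bar s$. Averaging (6) over $j$ therefore gives

$$x_t+\sum_{s<t}\frac{x_s}{\bar s}\le\frac1\theta.$$

Multiply by $z_t=\ln(e\bar t/n)\ge0$ and sum over $t$. Comparison with integrals gives $\sum_{t>s}z_t\ge\bar s(1-z_s)$ and $\sum_tz_t\le n/e+1$. Hence $\sum_tx_t\le(n/e+1)/\theta$. The indices $j\le m-r$ thus contribute at most $m\lambda(1/e+1/n)/\theta$. The other $r$ indices contribute at most $\lambda$ each. ∎

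### D.3 The instance

Let $d=\lfloor k/m\rfloor$, $A=H=\lambda^{-2}$ and $\mu^2=A/n$. We take the constant $c$ of the theorem sufficiently small in terms of $\lambda$. In particular, $d\ge m/\lambda$.

The worlds are the pairs $(j,g)\in[m]\times[d]$, with prior $\kappa H^{-j}/d$ for a normalizing constant $\kappa$. In world $(j,g)$, each arrival has:

- a level $Y\sim\mathcal Q_j$ and value $H^Y$;
- a label, equal to $g$ if the arrival is top and uniform on $[d]$ otherwise;
- an independent vector $Z\sim N(\mu e_g,I_d)$.

A policy's reward lies between $\kappa\Sigma$ and $\kappa(\Sigma+m\lambda^2)$, where

$$\Sigma=\sum_{j=1}^m\frac1d\sum_{g=1}^d\Pr\nolimits_{j,g}(\mathrm{win}).$$

Similarly, $\mathbb E[\max_tX_t]\le\kappa m\lambda(1+\lambda)$.

*With unlimited memory.* Reject the first $t_0=\lceil\lambda n\rceil$ arrivals. Flag each label whose coordinate of $Z$ has average above $\mu/2$ over these arrivals. Then accept the first arrival with a positive level and a flagged label.

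Each label is misclassified with probability at most $\beta=e^{-1/(8\lambda)}$. The expected number of non-top arrivals with positive level is at most $m\lambda$, and each has a flagged label with probability at most $\beta+1/d$. In every world, the probability of winning is therefore at least

$$1-q^{n-t_0}-\beta-m\lambda(\beta+1/d)=\lambda(1-O(\lambda)).$$

Thus $\mathbf{OPT}\ge\kappa m\lambda(1-O(\lambda))\ge(1-O(\lambda))\,\mathbb E[\max_tX_t]$.

*With $S\le n^{ck}$ states.* Add an absorbing state "stopped" and fix $j$. Condition on the first top arrival occurring at time $t$. The earlier levels and labels are independent coins whose law does not depend on $g$. So in world $(j,g)$, the state $M_{t-1}$ is that of a single $(S+1)$-state chain, run under $\mathbb P_g$.

Appending $Z_t$ adds $\mu^2/2$ to the divergence in Lemma 2. For small enough $c$, the total is at most $2\lambda^2$ on average over $g$. By Pinsker's and Jensen's inequalities, the laws of $(M_{t-1},Z_t)$ under $\mathbb P_g$ and $\mathbb P_0$ are within total variation $\lambda$, on average over $g$.

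Now consider the *null experiment* $j$, in which levels follow $\mathcal Q_j$, all labels are uniform, and all Gaussian vectors are centered. The first top arrival has a uniform label there, just as it does in world $(j,g)$ with $g$ uniform. Its conditional probabilities of acceptance in the two settings therefore differ by at most $\lambda$. A top arrival occurs with probability at most $\lambda$, and two occur with probability at most $\lambda^2$. Hence

$$\frac1d\sum_g\Pr\nolimits_{j,g}(\mathrm{win})\le\Pr\nolimits_{\mathrm{null}\ j}(\mathrm{win})+2\lambda^2.$$

In the null experiments the tags are pure noise, so Lemma 3 gives $\Sigma\le m\lambda(1/e+O(\lambda))$. The policy thus earns at most $(1/e+O(\lambda))\,\mathbf{OPT}$. Choosing $\lambda$ small in terms of $\delta$ proves Theorem 3. ∎
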